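# Computing distances between sets in almost quadratic time and almost linear memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramon and Bruynooghe compare first order objects through an optimal matching between two sets of points, and prove that the resulting distance is computable in polynomial time. For $n$ points, the fastest known algorithms take about $n^2$ time but store a number for every pair of points. Those that work in about $n$ words of memory take $n^{5/2}$ time. This paper gives a deterministic algorithm that uses $n^{2+o(1)}$ time and $n^{1+o(1)}$ memory simultaneously, and is exact when the distances between points are polynomially bounded integers. The result extends to the normalised, weighted and renaming-invariant distances.

**Keywords:** Distances, matching, transportation problem, space complexity.

# 1 Introduction

A learner that clusters examples, or classifies them by their neighbours, has to evaluate a distance many times. When examples are clauses or models, this is a distance between sets of atoms. Ramon and Bruynooghe [17, 18] proposed the matching distance for this purpose. They proved that it is a metric and that, if one distance between points takes constant time, it can be evaluated in polynomial time [17, Theorems 5 and 6]. Their proof tabulates all distances between the two sets and solves a flow problem. For $n$ points, this replaces an input of size $n$ by a network of size about $n^2$.

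Two kinds of fast algorithms exist for this flow problem with integer costs at most $C$. Algorithms of the first kind take time almost linear in the size of the network [4, 6, 3, 15], or almost quadratic in $n$ [10]. They keep data for every edge, so they use quadratic memory. Algorithms of the second kind recompute distances when needed and keep about $n$ words. Cost scaling [8] then takes $O(n^{5/2}\log(nC))$ time, and the interior point method of [14] makes about $\sqrt n$ passes over all pairs (see also [1, 5] for flows in small space). We know of no exponent below $5/2$ in almost linear memory, even for unweighted bipartite matching, where this exponent dates from [11].

In this paper we lower that exponent to $2$, which is optimal. For $k=\#B\le\#A$, we compute the matching distance and an optimal matching deterministically in
$$\#A\cdot k^{1+o(1)}\log(2C)\ \text{ time and }\ k^{1+o(1)}\ \text{ words of memory.}$$
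The new point is that the two bounds hold together.

The algorithm adjusts one price per point and never stores a flow on all pairs. It covers the pairs by overlapping sets of points, whose total size is almost linear. Within each set it keeps a sparse, well connected graph of cheap edges. These graphs ensure that the price changes which force us to reread a point's distances also make enough progress to pay for it.

Several ingredients come from earlier work. Reducing a dual potential along cuts supplied by a tree is from [2]. The entropy argument in section 3 adapts the cut-matching game of [12], and its ranks follow the batching idea of [16]. Lemma 2 is region growing [13]. Expanders are used for dense matching in [7], and cycle cancelling in small space in [1].

Section 2 fixes notation and states the results we use. Section 3 maintains the sets and their sparse graphs. Section 4 solves the transportation problem. Sections 5 and 6 apply this to sets of points and sets of atoms, and section 7 discusses limitations.

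# 2 Preliminaries

Points are read-only, and evaluating one distance or cost takes constant time. Memory means working memory, counted in words that can hold the index of a point or a cost. Logarithms have base 2.

**Definition 1 (matching distance [17])** *Let $d$ be a distance between points and $M>0$ a constant. Then $d^m(A,B)$ is the minimum, over all matchings $F\subseteq A\times B$, of*
$$\sum_{(a,b)\in F}d(a,b)+\frac M2(\#A+\#B-2\#F).$$

**Definition 2 (transportation problem)** *An instance has a vertex set $V$, the disjoint union of $A$ and $B$, and a cost $c_e\ge0$ for each edge $e\in A\times B$. It has integer supplies $\sigma_v$, positive on $A$ and negative on $B$, with sum zero. For a function $f$ on edges, $\operatorname{div}f(v)$ is outflow minus inflow at $v$. We call $f$ feasible if $f\ge0$ and $\operatorname{div}f=\sigma$. The least cost $\langle c,f\rangle$ of a feasible flow is $\mathrm{OPT}$.*

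We write $n=\#V$ and $U=\sigma(A)$, where a function applied to a set denotes a sum. Throughout, $U\le n^{O(1)}$. Instances of bounded size can be solved directly, so we assume that $n$ is large. The set of edges with exactly one end in $S\subseteq V$ is $\partial S$. Since supplies are integers, some optimal flow is integral.

**Definition 3 (slack and gap)** *Given prices $y\in\mathbb R^V$, the slack of $e=(a,b)$ is $s_e=c_e-y_a+y_b$. The gap is $g(y)=\mathrm{OPT}-\langle\sigma,y\rangle$.*

Every feasible flow $f$ satisfies
$$\langle f,s\rangle=g(y)+\langle c,f\rangle-\mathrm{OPT}.\tag{1}$$
In particular, $g(y)\ge0$ when $s\ge0$.

We use three known results on flows and cuts.

**Theorem 1 (Gale [9])** *Let $\pi\ge0$ be a function on edges, and let $\rho\in\mathbb R^V$ satisfy $|\rho(S)|\le\pi(\partial S)$ for all $S\subseteq V$. Then there is a signed flow $f$ with $\operatorname{div}f=\rho$ and $|f_e|\le\pi_e$ for all $e$.*

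**Theorem 2 (tree cut sparsifier [2])** *Take an undirected graph with at most $N$ vertices and edges, and with integer capacities at most $N^{O(1)}$. In deterministic time $N^{1+o(1)}$ one can compute a tree $T$ with edge capacities $u$, whose nodes include the vertices of the graph, such that for all disjoint vertex sets $S,S'$,*
$$\operatorname{mincut}(S,S')\le\operatorname{mincut}_T(S,S')\le N^{o(1)}\operatorname{mincut}(S,S').$$

Trees of different components are joined by edges of capacity zero. All our graphs have $N\le n^3$, and $\alpha=n^{o(1)}$ denotes a common bound on the factor in theorem 2.

**Theorem 3 ([3])** *In a network with at most $N$ vertices and edges and integer data at most $N^{O(1)}$, an integral flow of minimum cost can be found in deterministic time $N^{1+o(1)}$.*

We apply the last two theorems only to graphs of size $n^{1+o(1)}$, so their time bounds are also sufficient memory bounds.

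# 3 Sets of vertices with sparse witnesses

Put
$$\lambda=\lceil2\log n\rceil+2,\qquad\gamma=\frac1{100\lambda},\qquad L=\frac{4\lambda}{\gamma}.$$

**Definition 4 (piece)** *A piece is a nonempty set $P\subseteq V$ with a scale $r=r_P>0$ and a positive integer mass $m_P(v)$ for each $v\in P$. An edge is cheap in $P$ if both its ends lie in $P$ and $c_e\le r$. For $S\subseteq V$ we put*
$$m_P[S]=\min\{m_P(P\cap S),\,m_P(P\setminus S)\}.$$

We omit the subscript $P$ when it is clear.

**Definition 5 (split)** *A split of $P$ is given by disjoint sets $D,Z\subseteq P$ with*
$$0<m(D)\le\tfrac23m(P),\qquad m(Z)\le\gamma m(D).$$
*It removes $D$ from $P$ and creates a new piece $D\cup Z$ with the same scale and masses. It is lossless if no cheap edge joins $D$ to $P\setminus(D\cup Z)$.*

We consider a family of pieces that changes only by splits and by increases of masses. Let $\mu$ be the initial total mass plus the sum of all increases so far. The copies of the sets $Z$ are not counted in $\mu$.

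In this section we assume that the total mass never exceeds $n^2$, which lemma 3 verifies for our algorithm. The function $F(t)=t\log t$ then has derivative at most $\lambda$ on the relevant range.

**Lemma 1** *Summed over all splits, $\sum m(D)\le3\lambda\mu$ and $\sum m(Z)\le3\mu/100$.*

PROOF: The quantity $\sum_PF(m(P))$ is nonnegative. Its initial value and all increases of masses together contribute at most $\lambda\mu$. In a split we have $m(D\cup Z)\le0.7\,m(P)$, so the quantity drops by at least
$$m(D)\log\frac{m(P)}{m(D\cup Z)}-\lambda m(Z)\ge\Big(\frac12-\frac1{100}\Big)m(D)\ge\frac{m(D)}3.$$
This gives the first bound. The second follows from $m(Z)\le\gamma m(D)$. □

The *spread* of a piece is $\max_{v\in P}y_v-\min_{v\in P}y_v$.

**Lemma 2** *If the spread of $P$ exceeds $Lr$, then by sorting the prices one can find a split such that $|y_v-y_{v'}|>2r$ for all $v\in D$ and $v'\in P\setminus(D\cup Z)$.*

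PROOF: Take a median of the prices in $P$, weighted by mass. By symmetry, assume that the largest price $y_{\max}$ exceeds it by more than $Lr/2$. For $0\le i\le L/4$ let $D_i=\{v\in P:y_v\ge y_{\max}-2ri\}$. These sets lie strictly above the median, so $1\le m(D_i)\le m(P)/2$. Since $(1+\gamma)^{L/4}\ge2^\lambda>n^2$, some $i<L/4$ has $m(D_{i+1})\le(1+\gamma)m(D_i)$. Take $D=D_i$ and $Z=D_{i+1}\setminus D_i$. □

**Definition 6 (witness)** *A witness of $P$ is an explicitly stored assignment $w_P$ of nonnegative integer weights to cheap edges of $P$. It is a $\psi$-witness if $w_P(\partial S)\ge\psi\,m_P[S]$ for all $S$.*

Every piece starts with an empty witness. When $D$ is removed from $P$, the witness edges meeting $D$ are deleted.

**Theorem 4** *There are $\psi=n^{-o(1)}$, an integer $\Gamma=n^{o(1)}$ and a deterministic procedure Repair with the following properties.*

1. *Repair only makes lossless splits and changes witnesses. When it ends, every piece has a $\psi$-witness.*
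2. *Over any sequence of splits, increases of masses and calls of Repair, the total witness weight ever added is at most $\Gamma\mu$.*
3. *If $\mu\le n^{1+o(1)}$, all calls together take $n^{2+o(1)}$ time and $n^{1+o(1)}$ memory.*

PROOF: Put
$$J=\Big\lceil\sqrt{\log n/\log(\alpha\lambda)}\Big\rceil,\qquad K=\lceil n^{2/J}\rceil,\qquad H=\lceil48\lambda K/\gamma\rceil.$$
Let $\phi_J=1$, and for $j=J-1,\dots,0$ let
$$\kappa_j=\frac{2\lambda\alpha}{\phi_{j+1}},\qquad\phi_j=\frac{\gamma}{8\kappa_j}.$$
The numbers $J$, $K$, $H$, $\kappa_j$ and $1/\phi_j$ are all $n^{o(1)}$. We take $\psi=\phi_0/\alpha$.

A witness will be a sum of *layers*. In one layer, the edges at a vertex $v$ have total weight at most $m(v)$. Each layer has a rank in $\{0,\dots,J-1\}$, and a piece has at most $H$ layers of each rank. Write $w_j$ for the sum of the layers of $P$ of rank at least $j$.

**Testing a rank.** Apply theorem 2 to the graph $(P,w_j)$. Root the tree so that every subtree below the root has mass at most $m(P)/2$. For a tree edge $f$, let $P_f$ be the set of vertices of $P$ below it. Call $f$ *weak* if $u(f)<\phi_jm(P_f)$, and let $X_j$ be the union of the sets $P_f$ over all weak edges. We claim that for every $S\subseteq P$,
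$$w_j(\partial S)\ge\frac{\phi_j}{\alpha}\min\{m(S\setminus X_j),\ m(P\setminus(S\cup X_j))\}.\tag{2}$$
Take a minimum cut of the tree between $S$ and $P\setminus S$. Its capacity is at most $\alpha w_j(\partial S)$. One of the two sides is entirely separated from the root. Each vertex of that side outside $X_j$ lies below a cut edge $f$ that is not weak, and such an edge has $m(P_f)\le u(f)/\phi_j$. Summing over these edges gives (2).

Rank $j$ *passes* if $m(X_j)<K^j$. If rank 0 passes, then $X_0$ is empty and $w_0$ is a $\psi$-witness.

Suppose that rank $j$ fails. The maximal sets $P_f$ with $f$ weak are disjoint, and each has mass at most $m(P)/2$. If $m(X_j)\le\frac23m(P)$, let $S=X_j$. Otherwise let $S$ be a union of some of these sets with mass between $\frac13m(P)$ and $\frac23m(P)$. In both cases,
$$K^j/3\le m(S)\le\tfrac23m(P),\qquad w_j(\partial S)\le\phi_jm(S).\tag{3}$$

**The procedure.** Repair treats every piece that is new or has changed, as follows, until all ranks of all pieces pass.

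- Test all ranks. Take the highest failing rank $j$ and its set $S$.
- Go through the cheap edges between $S$ and $P\setminus S$. Give each the largest weight that keeps the total at both of its ends within their masses. Let $t$ be the total weight assigned.
- If $t\ge\gamma m(S)/4$, add these weights as a layer of rank $j$. If rank $j$ now has $H$ layers, erase all layers of $P$ of rank at most $j$.
- If $t<\gamma m(S)/4$, let $Z$ consist of the vertices whose total equals their mass, and split with $D=S\setminus Z$.

In the last case, $m(Z)\le2t<\gamma m(S)/2$. Hence $m(D)\ge m(S)/2$ and $m(Z)\le\gamma m(D)$. Every cheap edge across $S$ has an end in $Z$, so the split is lossless.

**Progress of one layer.** For a partition $\Pi$ of $P$, let $w_j(\Pi)$ be the weight of the edges between different parts. Define
$$\operatorname{Ent}(\Pi)=F(m(P))-\sum_{Y\in\Pi}F(m(Y)),\qquad\Delta_j=\max_\Pi\big(\operatorname{Ent}(\Pi)-\kappa_jw_j(\Pi)\big).$$
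The partition with one part shows that $\Delta_j\ge0$. Adding layers never increases $\Delta_j$. We need three further facts.

(a) *A new layer of rank $j$ and weight $t$ lowers $\Delta_j$ by at least $t/2$.*

Given $\Pi$, let $\Pi'$ be obtained by cutting every part along $S$. Since $F(a+b)-F(a)-F(b)\ge\min\{a,b\}$, the difference $\operatorname{Ent}(\Pi')-\operatorname{Ent}(\Pi)$ is at least the weight that the new layer puts inside the parts of $\Pi$. The rest of the layer joins different parts, and $\kappa_j\ge1$. So the new value of $\Pi$ is at most the old value of $\Pi'$ plus $\kappa_jw_j(\partial S)-t$, where $w_j$ is taken before the addition. By (3), $\kappa_jw_j(\partial S)\le\gamma m(S)/8\le t/2$.

(b) *Just before a layer of rank $j$ is added, $\Delta_j\le\lambda\min\{K^{j+1},m(P)\}$.*

For any part $Y_0$ of $\Pi$ we have $\operatorname{Ent}(\Pi)\le\lambda(m(P)-m(Y_0))$. This gives the bound $\lambda m(P)$, which settles $j=J-1$. For smaller $j$, rank $j+1$ passes. Choose $Y_0$ with the most mass outside $X_{j+1}$, and apply (2) for rank $j+1$ to every other part. This gives
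$$m(P)-m(Y_0)\le m(X_{j+1})+\frac{2\alpha}{\phi_{j+1}}w_{j+1}(\Pi).$$
As $w_{j+1}\le w_j$, we get $\operatorname{Ent}(\Pi)\le\lambda K^{j+1}+\kappa_jw_j(\Pi)$.

(c) *Increasing a mass by $\delta$ raises $\Delta_j$ by at most $\lambda\delta$. Removing $D$ raises it by at most $\kappa_jJH\,m(D)$.*

The first claim follows from the bound on $F'$. For the second, extend a partition of $P\setminus D$ by the part $D$. Its entropy does not decrease, and the witness edges meeting $D$ weigh at most $JH\,m(D)$.

**Total weight.** For each piece and rank $j$, divide time into periods at the moments when rank $j$ is erased. No higher rank is erased inside a period. Let $W$ be the weight added at rank $j$ in a period, and let $I$ be the sum of the bounds (c) over that period. By (a), (b) and (c),
$$W\le2I+2\lambda\min\{K^{j+1},m^*(P)\},\tag{4}$$
where $m^*(P)$ is the largest mass that the piece has had. By lemma 1, the sum of $I$ over all pieces, ranks and periods is at most
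$$I^*=J(3\kappa_0JH+1)\lambda\mu.$$
We bound the last term of (4) for each of the three kinds of period.

- A *full* period ends because rank $j$ reaches $H$ layers. Then $W\ge H\gamma K^j/12\ge4\lambda K^{j+1}$, so (4) gives $W\le4I$. Full periods therefore have total weight at most $4I^*$.
- A period may end together with a full period of higher rank. Its last term is then at most the weight of that full period. These terms sum to at most $4JI^*$.
- Each piece has $J$ unfinished periods. By lemma 1, $\sum_Pm^*(P)\le(1+4\lambda)\mu$. Their last terms thus sum to at most $2\lambda J(1+4\lambda)\mu$.

Altogether the weight added is at most $\Gamma\mu$, for some $\Gamma=n^{o(1)}$.

**Resources.** An iteration runs $J$ tests and reads the costs at $\#S\le m(S)$ vertices. Either it adds weight $t\ge\gamma m(S)/4$, or it makes a split with $m(D)\ge m(S)/2$. So $\sum m(S)\le n^{o(1)}\mu$, which also proves termination. Further tests are needed only after the creation or a change of a piece, and there are $O(\lambda\mu)$ such events. When $\mu\le n^{1+o(1)}$, the stored pieces and witnesses have size $n^{1+o(1)}$, and each test takes $n^{1+o(1)}$ time. □

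# 4 Transport between sets of vertices

We first give a procedure that reduces a bound on the gap by a factor $1-\Omega(1/\log n)$. We then repeat it with rescaled costs.

Let $r_0$ be the largest power of two not exceeding $1/U$, and let $R$ be the least power of two that is at least $n^3$. The *scales* are $r_0,2r_0,\dots,R$. Let $\mu_0=O(n\log n)$ be $n$ times the number of scales, and put
$$p=\lceil8\log n\rceil,\quad Q=100(L+2)\Gamma,\quad G=pQ\mu_0,\quad\tau=\frac\psi\alpha,\quad\varepsilon=\frac{\tau}{1800p^2Q}.$$
Thus $G=n^{1+o(1)}$, while $\tau$ and $\varepsilon$ are $n^{-o(1)}$. Up to and including theorem 5 we assume that
$$\text{all costs are multiples of }r_0\text{ in }[r_0,R],\quad\text{and}\quad\mathrm{OPT}\le G.\tag{5}$$

**Definition 7 (guard)** *An edge is $r$-close if it is cheap in some piece of scale $r$. No edge is $(r_0/2)$-close. A piece $P$ of scale $r$ guards $e=(a,b)$ if $a,b\in P$ and $e$ is not $(r/2)$-close. In that case we put*
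$$\beta_{P,e}=\frac{(r/(4s_e))^p}{m_P(a)\,m_P(b)},\qquad x_{P,e}=\frac{p\,\beta_{P,e}}{s_e}=-\frac{\partial\beta_{P,e}}{\partial s_e}.$$
*The load of $v$ in $P$ is the sum of $\beta_{P,e}$ over the edges at $v$ that $P$ guards.*

The terms $\beta$ keep slacks positive. They are never stored, since they can be recomputed from the pieces. Let $\Psi$ be their sum, and put
$$x_e=\sum_Px_{P,e},\qquad\pi_e=\sum_P\frac{w_P(e)}{r_P},\qquad\operatorname{cap}(S)=\sum_P\frac{m_P[S]}{r_P}.$$
The analysis uses the potential
$$\Phi=g(y)+\Psi+\sum_P\sum_ew_P(e)\Big(L+2-\frac{s_e}{r_P}\Big).$$

**Recorded values.** Each piece stores an offset $o_P$ and a recorded price $\bar y_P(v)$ for each of its vertices. The *error* of $v$ in $P$ is $y_v-o_P-\bar y_P(v)$. The recorded terms $\bar\beta_{P,e}$ and $\bar x_{P,e}$ are computed from the slack $c_e-\bar y_P(a)+\bar y_P(b)$, and are rounded by a fixed rule with relative error at most $\varepsilon$.

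For each piece $P$ and $v\in P$ we store the sum of the $\bar\beta_{P,e}$ and the sum of the $\bar x_{P,e}$ over the guarded edges at $v$. These give the recorded loads and $\operatorname{div}\bar x$, where $\bar x_e=\sum_P\bar x_{P,e}$.

**The star graph.** This graph has the vertices of $V$ and one further vertex for each piece $P$, joined to every $v\in P$ with capacity $m_P(v)/r_P$. Its minimum cut between $S$ and $V\setminus S$ is $\operatorname{cap}(S)$. Its capacities become polynomially bounded integers when multiplied by $R$.

**The procedure Phase.** Start with one piece $V$ at each scale and all masses equal to 1. All prices, recorded prices and offsets are zero. Repeat the following steps.

1. Wherever an error exceeds $\varepsilon r_P$ in absolute value, reset the recorded price so that the error is zero.
2. While some piece has spread above $Lr_P$, split it by lemma 2. In every split, the new piece copies the offset and the recorded prices.
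3. While the recorded load of some $v$ in some $P$ exceeds $Qm_P(v)$, double $m_P(v)$.
4. Call Repair.
5. Let $\rho=\sigma-\operatorname{div}(\bar x+\pi)$, and apply theorem 2 to the star graph. Look for a tree edge $f$ with $|\rho(S)|>\tau u(f)$, where $S$ is the part of $V$ on one side of $f$. If there is none, stop.
6. (*Move.*) Choose $h$ with the sign of $\rho(S)$, such that $|h|$ is a power of two and $\varepsilon/2\le|h|\operatorname{cap}(S)\le\varepsilon$. Add $h$ to the prices in $S$. Also add $h$ to the offset of every piece that has more than half of its mass in $S$.

Let $\mu_1$ be the mass added by doublings so far, so that $\mu=\mu_0+\mu_1$. Let $N$ be the number of moves so far.

**Lemma 3** *After every operation of Phase the following hold.*

1. *The total mass is at most $n^2/2$.*
2. *Every edge is $R$-close and has positive slack.*
3. *Every piece has spread at most $(L+1)r_P$, and every load is at most $3Qm_P(v)$.*
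4. *The three summands of $\Phi$ are nonnegative, and*
$$\Phi+\frac{Q\mu_1}8+\frac{\tau\varepsilon N}4\le G+\frac{Q\mu_0}8\le2G.\tag{6}$$

PROOF: We use induction on the operations. Initially, an edge guarded at scale $r$ has $s_e=c_e>r/2$. Its term is thus at most $2^{-p}\le n^{-8}$, and all claims hold. One operation at most doubles the total mass, so section 3 applies up to and including the next operation.

**Accuracy.** Each edge is guarded at the least scale at which it is close. If a piece of scale $r$ guards $e$, the bound on loads gives $(r/(4s_e))^p\le3Qn^6\le2^p$. Hence
$$s_e\ge r/8.\tag{7}$$

In a move, $\rho(S)\ne0$, so $S$ is a nonempty proper subset of $V$. Some edge crosses it and is $R$-close, so $\operatorname{cap}(S)>0$. If $S$ cuts a piece $P$, then $\operatorname{cap}(S)\ge1/r_P$, and therefore $|h|\le\varepsilon r_P$. By (7), slacks remain positive. Spreads are at most $Lr_P$ before a move and at most $(L+1)r_P$ after it. A witness edge therefore has $s_e\le(L+2)r_P$, and all summands of $\Phi$ are nonnegative.

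After step 1, the recorded and true slacks of a guarded edge differ by at most $2\varepsilon r$. The next move changes the true slack by at most $\varepsilon r$. By (7), these are relative changes of at most $16\varepsilon$ and $8\varepsilon$. The terms are powers of the slack with exponents $-p$ and $-p-1$. So from the end of step 1 to the end of the move, including all intermediate prices,
$$|\beta_{P,e}-\bar\beta_{P,e}|\le100p\varepsilon\,\bar\beta_{P,e},\qquad|x_{P,e}-\bar x_{P,e}|\le100p\varepsilon\,\bar x_{P,e},\qquad\bar x_{P,e}\le\frac{9p}{r}\bar\beta_{P,e}.\tag{8}$$
In particular, true and recorded terms agree within a factor 2.

**New guards.** A lossless split does not change which edges are close. Suppose that $e=(a,b)$ ceases to be $r$-close in step 2. Then $c_e\le r$ and $|y_a-y_b|>2r$. Since $s_e>0$, we must have $y_b-y_a>2r$, so $s_e>2r$. Each term that $e$ acquires at scale $2r$ is therefore at most $n^{-8}$.

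An edge ceases to be $r$-close at most once, and there are at most $n^2$ pieces. So these terms and the initial terms together contribute at most 1 to $\Phi$.

**Loads.** After step 3, recorded loads are at most $Qm_P(v)$, and step 4 does not raise them. By (8), true loads are at most $2Qm_P(v)$ until the end of the move. The following step 2 adds less than 1 to any load, and doubling only lowers loads. This proves claim 3.

**Changes of the potential.** Apart from new guards, there are four kinds of change that we must count. Deleting a term cannot raise $\Phi$.

- A split duplicates the terms of the edges inside $Z$, at a cost of at most $3Qm(Z)$. By lemma 1 the total cost is at most $9Q\mu/100$.
- A unit of new witness weight costs at most $L+2$. By theorem 4 the total cost is at most $Q\mu/100$.
- When $m_P(v)$ is doubled, its true load is at least $Qm_P(v)/2$ by (8), and this load is halved. So doublings lower $\Phi$ by at least $Q\mu_1/4$ in total.
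- In a move, the derivative of $\Phi$ with respect to the amount added on $S$ is $-\sigma(S)+\operatorname{div}(x+\pi)(S)$. Every edge of $\partial S$ inside $P$ has an end on the lighter side of $P$. By (8) and the bound on recorded loads, the derivative differs from $-\rho(S)$ by at most
$$100p\varepsilon\sum_P\frac{9p}{r_P}\,Q\,m_P[S]=\frac\tau2\operatorname{cap}(S).$$
By theorem 2, $|\rho(S)|>\tau u(f)\ge\tau\operatorname{cap}(S)$. So the move lowers $\Phi$ by at least $\tau|h|\operatorname{cap}(S)/2\ge\tau\varepsilon/4$.

Since $g(0)=\mathrm{OPT}\le G$, we obtain
$$\Phi\le G+1+\frac{Q(\mu_0+\mu_1)}{10}-\frac{Q\mu_1}4-\frac{\tau\varepsilon N}4,$$
which implies (6). From (6) we get $\mu\le17p\mu_0=O(n\log^2n)$. By lemma 1 the total mass is at most $2\mu$, which proves claim 1.

**The top scale.** Let $z$ be an integral optimal flow. By (1) and (6), every edge $(a,b)$ used by $z$ has slack at most $2G$, so $y_b-y_a\le2G$. Every vertex lies on such an edge. Moreover, $y_a-y_b\le R$ for all $a\in A$ and $b\in B$. Hence any two prices differ by at most $R+4G<LR$. So step 2 never splits a piece of scale $R$, and every edge remains $R$-close. □

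**Theorem 5** *Under assumption (5), one can find the following deterministically in $n^{2+o(1)}$ time and $n^{1+o(1)}$ memory:*

1. *prices $y$ with nonnegative slacks and $g(y)\le(1-\frac1{5p})G$;*
2. *a set of $n^{1+o(1)}$ edges that carries a feasible flow of cost at most $6pG$.*

PROOF: We run Phase. By (6), it stops after at most $8G/(\tau\varepsilon)=n^{1+o(1)}$ moves.

**The gap.** When Phase stops, routing $\rho$ in the tree puts at most $\tau u(f)$ on each tree edge $f$. By theorems 2 and 4, every $S\subseteq V$ satisfies
$$|\rho(S)|\le\tau\operatorname{mincut}_T(S,V\setminus S)\le\tau\alpha\operatorname{cap}(S)=\psi\operatorname{cap}(S)\le\pi(\partial S).$$
Theorem 1 gives a signed flow $f'$ with $\operatorname{div}f'=\rho$ and $|f'|\le\pi$. Then $f^*=\bar x+\pi+f'$ is feasible. By (1) and (8),
$$g(y)\le\langle f^*,s\rangle\le2\langle x,s\rangle+2\langle\pi,s\rangle\le2p\Psi+2(L+2)\Gamma\mu=2p\Psi+\frac{Q\mu}{50}.\tag{9}$$
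Combining (9) with (6), we get
$$\Big(1+\frac1{2p}\Big)g(y)\le g(y)+\Psi+\frac{Q\mu}{100p}\le G+\frac{Q\mu_0}4=\Big(1+\frac1{4p}\Big)G.$$
Claim 1 follows, since $(4p+1)/(4p+2)\le1-1/(5p)$.

**Resources.** The pieces, witnesses and recorded sums occupy $n^{1+o(1)}$ words. Prices have $O(\log n)$ bits. Recorded terms lie between $n^{-O(\log n)}$ and $n^{O(1)}$, so they can be rounded to fixed-point numbers of $O(\log^2n)$ bits and added exactly.

A *scan* of a vertex $v$ lists all recorded terms of edges at $v$. For each scale $r$, it marks the vertices that share a piece of scale $r/2$ with $v$, and then runs through the pieces of scale $r$ that contain $v$. This takes $n^{1+o(1)}$ time. If an operation changes only terms of edges that meet a set $X$, we update the stored sums by scanning the vertices of $X$ before and after the operation.

- For a split, $X=D\cup Z$. By lemma 1, all splits need $O(\lambda\mu)$ scans.
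- For a doubling, $X=\{v\}$, and there are at most $\mu_1$ doublings.
- For a reset in step 1, $X=\{v\}$. To count resets, consider the sum of $|\text{error}|/(\varepsilon r_P)$ over all pieces and their vertices. A move changes errors only on the lighter side of each piece, so it adds at most $|h|\operatorname{cap}(S)/\varepsilon\le1$. A split adds at most $\#Z$, and a reset subtracts more than 1. So there are at most $N+\mu$ resets.

Thus there are $n^{1+o(1)}$ scans. Repair is covered by theorem 4. All remaining work takes $n^{1+o(1)}$ time per round, split or doubling.

**The sparse set of edges.** By (9), $\Psi\le2G$ and $\mu\le17p\mu_0$, we have $\langle f^*,s\rangle\le5pG$. By (1), the cost of $f^*$ is at most $6pG$.

We list $\bar x$ edge by edge, using one scan for each vertex of $A$, and accumulate it in a flow supported on a forest. If a new edge closes a cycle, we push flow around the cycle in a direction that does not raise the cost, until some edge is empty, and we remove that edge. Such an edge exists because the orientations alternate along the cycle. With dynamic trees [19], this takes $O(\log n)$ amortised operations per edge and $O(n)$ stored numbers.

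The forest flow has the same divergence as $\bar x$ and no greater cost. Adding $\pi+f'\ge0$ shows that the forest and the witness edges together carry a feasible flow of cost at most $6pG$. □

**Theorem 6** *A transportation problem with $U\le n^{O(1)}$ and integer costs in $[0,C]$, where $C\ge1$, can be solved deterministically in $n^{2+o(1)}\log(2C)$ time and $n^{1+o(1)}$ memory. The output is an integral optimal flow.*

PROOF: Multiply all costs by $n^3$. We maintain prices $Y$ with slacks $s^0\ge0$, and a positive integer $\eta$ with $g(Y)\le\eta(G-1)$. Initially $Y=0$ and $\eta=n^3UC$. Define
$$c'_e=\min\Big\{R,\ r_0\Big(\Big\lfloor\frac{s^0_e}{\eta r_0}\Big\rfloor+1\Big)\Big\}.$$
Each $c'_e$ is computed on demand in constant time. By (1), the optimum for $c'$ satisfies $\mathrm{OPT}'\le G-1+r_0U\le G$, so (5) holds. An integral flow of $c'$-cost below $R$ uses only edges with $\eta c'_e\ge s^0_e$. In particular, $\eta\,\mathrm{OPT}'\ge g(Y)$.

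Apply theorem 5 to $c'$, obtaining $y$, and replace $Y$ by $Y+\eta(y-r_0\mathbf 1_A)$. The new slacks are at least $s^0_e-\eta c'_e+\eta r_0\ge0$. The new gap is at most
$$\eta\big(\mathrm{OPT}'-\langle\sigma,y\rangle+1\big)\le\eta\Big(\Big(1-\frac1{5p}\Big)G+1\Big)\le\Big(1-\frac1{6p}\Big)\eta(G-1).$$
So we may replace $\eta$ by $\lceil(1-\frac1{6p})\eta\rceil$. Only $Y$ and $\eta$ are kept between phases, and each of their entries has $O(\log(nC))$ bits.

After $O(p\log(nC))$ phases we have $\eta\le n$. Apply theorem 5 once more, and use theorem 3 on its sparse edge set with the costs $c'/r_0$. This gives an integral feasible flow $f$ with $\langle c',f\rangle\le6pG<n^2$. Hence $\langle f,s^0\rangle<n^3$. By (1), the cost of $f$ exceeds the optimum by less than $n^3$. Both are multiples of $n^3$, so $f$ is optimal. □

# 5 Distances between sets of points

In this section $A$ and $B$ are nonempty sets of points and $n=\#A+\#B$. Unless stated otherwise, $M$ and all values of $d$ are integers in $[0,C]$. Rational distances are covered by multiplying with a common denominator.

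**The netflow distance.** Give each point a weight in $(0,1]$. Add a point $a_-$ to $A$ whose weight is the total weight of $B$, and a point $b_-$ to $B$ whose weight is the total weight of $A$. The costs are $d(a,b)$ between ordinary points, $M/2$ between an ordinary and an added point, and 0 between $a_-$ and $b_-$.

The netflow distance of [17, Definition 24] is the least cost of transporting the weights on one side to those on the other. The unit capacities on the inner edges of that definition are implied by the bound on the weights. With all weights equal to 1, the distance is $d^m$, and integral flows correspond to matchings [17, proof of Theorem 6].

**Theorem 7** *If all weights are multiples of $1/q$ for an integer $q\le n^{O(1)}$, then the netflow distance and an optimal flow can be computed deterministically in $n^{2+o(1)}\log(2C)$ time and $n^{1+o(1)}$ memory.*

PROOF: Multiply the weights by $q$ and the costs by 2, and apply theorem 6. □

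This includes the normalised weights $1/\#A$ and $1/\#B$.

**The matching distance.** For $d^m$, the memory need depend only on the smaller set.

**Lemma 4** *Let $X\subseteq Y$, and let $F$ be an optimal matching between $X$ and $B$. Some optimal matching between $Y$ and $B$ uses no point of $X$ that $F$ leaves unmatched.*

PROOF: Up to a constant, the cost of a matching is the sum of $d(a,b)-M$ over its pairs. Choose an optimal matching $F'$ for $Y$ whose symmetric difference with $F$ is smallest. Suppose that $a\in X$ is matched by $F'$ but not by $F$. Then $a$ is the end of a maximal alternating path in the symmetric difference. Every other point of $Y$ on this path is matched by $F$, and so lies in $X$.

Exchanging the two matchings along the path gives a matching for $X$ and a matching for $Y$, with the same total cost as before. Both are therefore optimal. The second is closer to $F$ than $F'$ is, a contradiction. □

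**Theorem 8** *Let $k=\#B\le\#A$. The distance $d^m(A,B)$ and an optimal matching can be computed deterministically in $\#A\cdot k^{1+o(1)}\log(2C)$ time and $k^{1+o(1)}$ memory.*

PROOF: Read $A$ in blocks of $k$ points, keeping an optimal matching between the points read so far and $B$. By lemma 4, the next optimal matching can be found among the at most $k$ points now matched and the new block. This is an instance of theorem 6 with at most $3k+2$ vertices. There are $\lceil\#A/k\rceil$ blocks. □

For $C\le k^{O(1)}$, the time is optimal up to the factor $k^{o(1)}$, whatever the memory. To see this, take disjoint $A$ and $B$, let $M=2$, and put all distinct points at distance 2. Changing any one distance between $A$ and $B$ to 1 preserves the triangle inequality and changes $d^m$. So a deterministic algorithm must read all $\#A\cdot\#B$ distances.

**The normalised distance.** For $d\le M=1$, the normalised distance of [17] equals $4d^m/(\#A+\#B+2d^m)$. The bounds of theorem 8 therefore hold for it when the values of $d$ are multiples of $1/C$.

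**Real distances.** We now allow arbitrary real values of $d$ and $M$, with arithmetic at unit cost.

**Proposition 1** *For $0<\delta<1$ and weights as in theorem 7, the netflow distance can be computed within a factor $1+\delta$ in $n^{2+o(1)}\log(2/\delta)$ time and $n^{1+o(1)}$ memory, counting rounding as an arithmetic operation.*

PROOF: Consider the transportation problem with integer supplies. Let $\theta$ be the least cost such that the edges of cost at most $\theta$ carry a feasible flow. A candidate for $\theta$ is tested by theorem 6 with costs 0 and 1.

To choose a candidate, compute for each row the median of its costs in the current search interval. Take the median of these values, weighted by the numbers of such costs. This needs $O(n^2)$ time and $O(n)$ memory, and the test discards at least a quarter of the remaining costs. So $O(\log n)$ tests find $\theta$.

We have $\theta\le\mathrm{OPT}\le U\theta$, and we are done if $\theta=0$. Otherwise apply theorem 6 to the costs $\lceil c_eU/(\delta\theta)\rceil$, truncated at $\lceil U^2/\delta\rceil+U+1$. The new optimum is at most $U^2/\delta+U$, so an integral optimal flow uses no truncated edge. Its original cost is at most $\mathrm{OPT}+\delta\theta\le(1+\delta)\mathrm{OPT}$. □

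# 6 Distances between sets of atoms

Let the points be atoms, and let $d$ be invariant under renaming of variables. The distance $d_0^{\Theta_r}$ of [17, Theorem 9] is the minimum of $d^m$ over all renamings of the two sets. We assume that $A$ and $B$ have been renamed apart and together contain $v$ variables.

**Theorem 9** *Under the assumptions of theorem 8, $d_0^{\Theta_r}(A,B)$ can be computed deterministically in $v!\cdot\#A\cdot k^{1+o(1)}\log(2C)$ time and $k^{1+o(1)}+O(v)$ memory.*

PROOF: By invariance, it suffices to rename $A$. Its image can be renamed further without moving the variables of $B$, so it suffices to consider permutations of the $v$ variables. We enumerate these permutations and apply theorem 8 to each, renaming an atom whenever its distance is requested. □

# 7 Discussion

The polynomial bound of Ramon and Bruynooghe can be made almost optimal without building their network. Each point has its distances read $n^{o(1)}\log(2C)$ times on average, and the memory is close to the size of the two sets. For the matching distance, it is close to the size of the smaller set. The triangle inequality was not used, so theorem 6 also lowers the exponent from $5/2$ to $2$ for assignment and bipartite matching in almost linear memory, when the matrix is available on demand.

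The result has three limitations. Firstly, the algorithm chooses which distances to reread, so it does not give a streaming algorithm with few passes over the pairs. Secondly, the time depends on the precision of the distances. We do not know whether arbitrary real distances can be handled exactly within the same time and memory. Thirdly, the factors hidden in $n^{o(1)}$ are large, and we make no claim about performance in practice. Replacing them by powers of $\log n$ would require a better version of theorem 4, as well as trees of polylogarithmic quality.
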